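# Efficient Off-Policy Evaluation from One Trajectory without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kallus and Uehara showed that double reinforcement learning (DRL) evaluates a policy efficiently from one trajectory of a Markov decision process, provided the trajectory is uniformly mixing. We replace mixing by a condition on the sets that the trajectory is likely to miss. The result covers every Harris recurrent behavior chain with transition densities, including slowly mixing, periodic and null recurrent chains. Let $\kappa_n^q$ and $\kappa_n^w$ be the errors of the estimated $q$-function and density ratio, and let $\kappa_n^\circ$ be the largest norm of the density ratio on a missed set. For a bounded ratio and $\kappa_n^q=O(n^{-1/4})$, a normalized DRL estimator is efficient if $\kappa_n^q(\kappa_n^w+\kappa_n^\circ)=o(n^{-1/2})$. We prove, for each individual chain, that no estimator with black-box nuisances can weaken the requirement on $\kappa_n^q\kappa_n^\circ$. The requirement on $\kappa_n^q\kappa_n^w$ is also necessary when rewards are noisy and the state has a continuous exogenous feature. For slower rates and unbounded ratios, our necessary and sufficient conditions differ by at most a logarithm. The main tool is a moment inequality, with a universal constant, for all Harris recurrent chains.

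## 1. Introduction

Off-policy evaluation (OPE) asks for the value of a target policy given data logged under a different behavior policy. Often the log is one long run of one system. Kallus and Uehara (2022, Theorem 12) proved that such a run can be as good as independent sampling. Their DRL estimator attains the efficiency bound for independent transitions when the errors of its two consistent nuisance estimates have product $o_p(n^{-1/2})$.

That theorem assumes a bounded density ratio and uniform ($\varphi$-) mixing, which fails even for a stable queue with an unlimited buffer. Their paper gives no lower bound for dependent data, and it leaves open what happens without stationarity and mixing.

We show that dependence matters only through the sets that the trajectory is likely to miss. No estimator can correct an error of the $q$-function on such a set, so the effect is the same as if the density ratio had been estimated by zero there. If $\kappa_n^\circ$ denotes the largest error incurred in this way, the product condition becomes
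$$\kappa_n^q\,(\kappa_n^w+\kappa_n^\circ)=o(n^{-1/2}).\tag{1}$$
Under the assumptions of Kallus and Uehara, $\kappa_n^\circ=O(n^{-1/2})$, so the new term imposes nothing. For every recurrent chain with transition densities, $\kappa_n^\circ\to0$. Efficiency is therefore attainable with nuisance rates slower than parametric, however slowly the chain mixes. Our converse applies to each chain separately. Table 1 compares the results.

**Table 1.** Efficiency from one trajectory with black-box nuisances.

| Result | Behavior chain | Density ratio | Dependence condition proved necessary |
|---|---|---|---|
| Kallus and Uehara (2022) | $\varphi$-mixing | Bounded | No |
| Mehrabi and Wager (2024) | Stationary, summably $\rho$-mixing | More than two moments | No |
| Theorems 2 and 4 | Recurrent, with condition (4d) | Two moments | Yes, for every chain (see Remark 1) |

### 1.1. Organization

Sections 1.2 and 1.3 set up the problem and define efficiency, and Section 1.4 reviews earlier work. Section 2 gives the lower bounds. Section 3 presents the estimator, the moment inequality and the efficiency theorem. Section 4 constructs confidence intervals, and Section 5 concludes. All proofs are in the appendix.

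### 1.2. Problem Setup and Notation

State-action pairs $x=(s,a)$ lie in a product $\mathcal X$ of standard Borel spaces. Given $x$, the Markov decision process (MDP) draws a reward $r\in[0,1]$ with mean $\bar r(x)$ and, independently, a next state $s'$. The behavior policy $\pi_b$ and target policy $\pi_e$ are Markov and time-invariant. They induce kernels $P$ and $P_e$ on $\mathcal X$. We know $\pi_e$ and the law $d_0$ of the target's first pair, but need not know $\pi_b$.

For a measure $\nu$ on $\mathcal X$ and a function $F$ of a transition, write $\nu(F)=\int\mathbb E[F\mid x]\,\nu(\mathrm dx)$. Fix $\gamma\in[0,1)$, put $H=(1-\gamma)^{-1}$, and define
$$q=\sum_{t\ge0}\gamma^tP_e^t\bar r,\qquad v(s)=\int q(s,a)\,\pi_e(\mathrm da\mid s),\qquad d=(1-\gamma)\sum_{t\ge0}\gamma^td_0P_e^t .$$
The estimand is $\rho=d(\bar r)=(1-\gamma)d_0(q)$. Two assumptions are in force throughout.

**Assumption 1 (Recurrence).** $P$ is Harris recurrent with $\sigma$-finite invariant measure $\mu$, and $P(x,\cdot)\ll\mu$ for every $x$.

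Harris recurrence means that each set of positive measure is almost surely visited infinitely often, from any start. The model of Kallus and Uehara satisfies Assumption 1. There, ergodicity gives recurrence from almost every start, and the transition densities extend it to every start.

**Sampling.** Fix a set $C$ of finite positive measure, and scale $\mu$ so that $\mu(C)=1$. Let $\mu_C$ be the restriction of $\mu$ to $C$. The system starts anywhere, and we begin recording at the first positive time at which it is in $C$. The first recorded pair $X_0$ then has a density with respect to $\mu_C$.

Let $0=T_0<T_1<\cdots$ be the times spent in $C$. The data are the transitions $Z_t=(X_t,r_t,X_{t+1})$ with $t<T_n$. The transitions with $T_k\le t<T_{k+1}$ form a *block*. We write $S_nF=\sum_{t<T_n}F(Z_t)$. The law of the trajectory is $\mathbb P$, and $\mathbb P_C$ is its law when $X_0\sim\mu_C$.

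**Norms.** Fix a bounded function $\omega>0$ with $\mu(\omega)=1$, and let
$$\|f\|^2=\mu(\omega f^2),\qquad \|f\|_*^2=\mu(f^2/\omega).$$

**Assumption 2 (Overlap).** $d$ has a density $w$ with respect to $\mu$, and $W=\|w\|_*<\infty$.

Note that $W\ge1$. If $\mu$ is finite, we may take $C=\mathcal X$ and $\omega=1$. Then $T_n=n$, and both norms are the $L^2(\mu)$ norm. We call this the *fixed-length setting*. It is the setting of Kallus and Uehara, with our $w$ equal to the product of their state ratio and policy ratio. General $C$ and $\omega$ are needed only for null recurrent chains.

**Nuisance errors.** A bounded estimate $\hat q$ has Bellman residual $g=\bar r+\gamma P_e\hat q-\hat q$, and
$$\rho-(1-\gamma)d_0(\hat q)=d(g).\tag{2}$$
We measure the errors of $(\hat w,\hat q)$ by $e^w=\|\hat w-w\|_*$ and $e^q=\|g\|$. In the fixed-length setting with $\pi_e/\pi_b\le C_\eta$, Jensen's inequality gives $e^q\le(1+\sqrt{C_\eta})\|\hat q-q\|$. Thus the usual rate conditions imply ours.

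Finally, let
$$\delta=r+\gamma v(s')-q(x),\qquad \phi=w\delta,\qquad \mathrm{EB}=\mu(\phi^2),$$
and define $\hat v$ and $\hat\delta$ from $\hat q$ in the same way.

### 1.3. Efficiency

Let $h=h_1(x,r)+h_2(x,s')$, where each term is bounded and has mean zero given $x$, and $\mu(h^2)<\infty$. Multiplying the reward law by $1+\theta h_1$ and the transition law by $1+\theta h_2$ gives a submodel with value $\rho_\theta$. The policies and the law of $X_0$ are kept fixed.

An estimator $\tilde\rho$ is *regular* if, for $\theta=c/\sqrt n$, the limit law of $\sqrt n(\tilde\rho-\rho_\theta)$ under the submodel exists and does not depend on $c$ or $h$. We call it *efficient* if
$$\tilde\rho-\rho=n^{-1}S_n\phi+o_p(n^{-1/2}).\tag{3}$$
Theorem 1 justifies the name.

### 1.4. Summary of Related Literature

**OPE from trajectories.** Liu et al. (2018) introduced stationary density ratios to OPE, and Kallus and Uehara (2022) derived $\phi$ and the DRL estimator. The closest later result is by Mehrabi and Wager (2024). They prove efficiency with unbounded ratios, assuming stationarity, summable $\rho$-mixing coefficients and separately trained nuisances. They also obtain slower rates for ratios that are not square-integrable, a case we do not study. Shi et al. (2021) relax the product condition by estimating a third nuisance. They assume exponential $\beta$-mixing, as do Chen and Qi (2022) and Zhao et al. (2026). The normalization of weights that we use is familiar from average-reward OPE (Liao et al. 2022).

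**Cross-fitting.** For time series, cross-fitting (Chernozhukov et al. 2018) usually leaves a growing gap between folds (Kallus and Uehara 2022, Semenova et al. 2023). Balkus et al. (2026) and Ciganovic et al. (2026) avoid the gap under other assumptions. We use contiguity to reduce it to one block.

**Lower bounds.** Theorem 1 adapts the standard local asymptotic normality argument for Markov chains (see Greenwood and Wefelmeyer 1995). The black-box formulation of Theorem 2 is due to Balakrishnan et al. (2023). They and Jin and Syrgkanis (2024) prove product lower bounds for independent data. Our proof of part (iii) uses random signs, as in those papers and in Robins et al. (2009).

**Markov chains.** Limit theory for slowly mixing sequences is usually stated through mixing coefficients (Doukhan et al. 1994). Oliveira (2012), Peres and Sousi (2015) and Hermon (2023) relate mixing and relaxation times to hitting times of large sets. Our Theorem 3 is in a similar spirit. Its proof combines the martingale decomposition of Gordin and Lifšic (1978) with the dyadic truncation used for capacitary inequalities (Maz'ya 2011). We have not found the inequality, or its consequences for OPE, in the literature.

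## 2. Limits of Estimation from One Trajectory

### 2.1. The Efficiency Bound

**Theorem 1 (EB for one recurrent trajectory).** *The limit law of every regular estimator has second moment at least $\mathrm{EB}$. Every estimator satisfying (3) is regular, with limit law $\mathcal N(0,\mathrm{EB})$.*

In the fixed-length setting, $\mathrm{EB}$ is the bound that Kallus and Uehara derived for independent transitions. Dependence leaves the bound unchanged, but it can make the bound unattainable.

### 2.2. Missed Sets

**Definition 1.** For $k\ge0$, let $\mathcal B_k$ be the family of measurable sets $B$ such that
$$\mathbb P_C(X_t\notin B\text{ for all }t<T_k)\ge\tfrac14 .$$
Define
$$m_k(f)=\sup_{B\in\mathcal B_k}\mu(|f|1_B),\qquad \kappa_k^\circ=\sup_{B\in\mathcal B_k}\|w1_B\|_*,\qquad \Gamma_k(\kappa)=\sup_{|g|\le1,\ \|g\|\le\kappa}m_k(wg).$$

All three quantities are nonincreasing in $k$. By (2), $\Gamma_k(\kappa)$ is the largest bias that a residual of size $\kappa$ can cause while supported on a missed set.

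If $w\le K\omega$, then
$$\min\{(\kappa_k^\circ)^2/K,\ \kappa\kappa_k^\circ\}\le\Gamma_k(\kappa)\le\kappa\kappa_k^\circ .\tag{4}$$
The upper bound is the Cauchy–Schwarz inequality. For the lower bound, take $g=\epsilon(w/\omega)1_B$ with $\epsilon=\min\{1/K,\ \kappa/\|w1_B\|_*\}$.

From now on, $\kappa_n^q$ is a positive sequence decreasing to zero, $\kappa_n^w\ge0$ tends to zero, and $\Gamma_n=\Gamma_n(\kappa_n^q)$. By (4), $(\kappa_n^q\kappa_n^\circ)^2\le\Gamma_n^2+K(\kappa_n^q)^2\Gamma_n$. Hence, when $w/\omega$ is bounded and $\kappa_n^q=O(n^{-1/4})$,
$$\Gamma_n=o(n^{-1/2})\iff\kappa_n^q\kappa_n^\circ=o(n^{-1/2}).\tag{5}$$

### 2.3. Necessary Conditions with Black-Box Nuisances

Fix an MDP $M$, and suppose the nuisance learners return its pair $(w,q)$. A guarantee that uses only error rates must then cover every MDP in which this pair is sufficiently accurate. A small family of such MDPs is enough for our lower bounds.

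We say that $M$ has an *exogenous feature* if $s=(\bar s,u)$ and the following two properties hold:

- The coordinate $u$ is drawn independently and uniformly from $[0,1]$, at each transition and under $d_0$.
- The rewards, the transitions, both policies, $C$ and $\omega$ ignore the current $u$.

**Definition 2.** The family $\mathcal M_n$ consists of the MDPs $M'$ obtained from $M$ as follows. The reward laws may be changed. If $M$ has an exogenous feature, transitions may also draw $u$ from a fixed density $\chi$ with values in $[1/2,2]$, while $d_0$ is unchanged. We require that $(w,q)$, viewed as an estimate in $M'$, has $e^w\le\kappa_n^w$ and $e^q\le\kappa_n^q$.

Primes mark the quantities of $M'$, whose data have law $\mathbb P'_C$. An estimator is *efficient on $\mathcal M_n$* if (3) holds with $\rho'$ and $\phi'$, uniformly over $M'\in\mathcal M_n$. The estimator may depend on $M$ in any way.

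**Theorem 2 (Necessary conditions).** *For every $M$, the following hold.*

*(i) For every $n$, every estimator satisfies $\sup_{M'\in\mathcal M_n}\mathbb P'_C(|\tilde\rho-\rho'|\ge\Gamma_n/4)\ge1/8$.*

*(ii) If some estimator is efficient on $\mathcal M_n$, then $\Gamma_n=o(n^{-1/2})$.*

*(iii) Suppose $M$ has an exogenous feature and $d_0(\operatorname{var}[r\mid x])>0$. If some estimator is efficient on $\mathcal M_n$, then $\kappa_n^w\kappa_n^q=o(n^{-1/2})$.*

The proofs of (i) and (ii) change only the rewards. These parts therefore hold even when the dynamics and $w$ are known exactly. Part (iii) needs some richness of the state space, since a finite MDP can be evaluated without any nuisance input.

## 3. Efficient Estimation without Mixing

### 3.1. The Estimator

Let $j=\lfloor(n-1)/2\rfloor$. Fold 0 consists of the first $j$ blocks. We skip one block, and fold 1 consists of the next $j$ blocks, with time re-indexed from zero. Write $S^{[i]}$ for summation over fold $i$. With $(\hat w,\hat q)$ fitted on the other fold, put
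$$\hat\rho_i=(1-\gamma)d_0(\hat q)+\frac{S^{[i]}(\hat w\hat\delta)}{S^{[i]}\hat w},\qquad \hat\rho=\frac{\hat\rho_0+\hat\rho_1}2 .\tag{6}$$
The ratio is set to zero if its denominator vanishes.

The original DRL estimator divides by the size of the fold. A constant error $\hat q=q+\kappa$ would then contribute $(1-\gamma)\kappa(1-j^{-1}S^{[i]}\hat w)$. That term depends on how long the chain stays in regions the target never visits, and the normalization in (6) removes it.

### 3.2. A Moment Inequality for Recurrent Chains

Only one remainder term of (6) is sensitive to the strength of dependence, namely the sum of $w\{g-d(g)\}$. The next theorem controls it by missed sets alone.

**Theorem 3 (Missed sets control fluctuations).** *For every Harris recurrent chain, every $f\in L^1(\mu)$ with $\mu(f)=0$, and every $n\ge1$,*
$$\mathbb E_C|S_nf|\le256\Big(n\sum_{k=0}^{n-1}m_k(f)^2\Big)^{1/2}.$$
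*The same bound holds for the sum of $f$ over $N$ independent trajectories of law $\mathbb P_C$ with $n/N$ blocks each.*

The idea is to solve the Poisson equation $f=U-PU$. Descending from a high level of $U$ requires drift, and only $f$ can supply it. So a high level set on which $f$ has little mass is rarely visited.

### 3.3. Efficiency

**Theorem 4 (Efficiency of normalized DRL).** *Assume, for both folds, that*

- *(4a) $0\le\hat q\le H$;*
- *(4b) $e^w=o_p(1)$ and $e^q=O_p(\kappa_n^q)$;*
- *(4c) $e^we^q=o_p(n^{-1/2})$;*
- *(4d) either $\sum_n\Gamma_n^2<\infty$, or else $\Gamma_n=o(n^{-1/2})$ with $\kappa_n^q=O(n^{-1/4})$ and $w/\omega$ bounded.*

*Then $\hat\rho$ is efficient. In particular, $\sqrt n(\hat\rho-\rho)\to\mathcal N(0,\mathrm{EB})$ in distribution.*

*Moreover, if (4d) holds and $\kappa_n^w\kappa_n^q=o(n^{-1/2})$, then $\hat\rho$ computed with the pair $(w,q)$ of $M$ is efficient on $\mathcal M_n$.*

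Conditions (4a)–(4c) are the usual nuisance conditions, without a bound on $\hat w$. A sequence $\kappa_n^q$ as in (4b) exists whenever $e^q=o_p(1)$. Condition (4d) takes the place of mixing. Theorems 2 and 4, together with (5), immediately give an exact characterization.

**Corollary 1 (The exact condition).** *Let $w/\omega$ be bounded and $\kappa_n^q=O(n^{-1/4})$. Suppose that $\kappa_n^w=0$, or that $M$ is as in Theorem 2(iii). Then an estimator efficient on $\mathcal M_n$ exists if and only if (1) holds. In that case $\hat\rho$ is such an estimator.*

**Remark 1 (The remaining gap).** For slower $\kappa_n^q$ or unbounded $w/\omega$, we show that $n\Gamma_n^2\to0$ is necessary and that $\sum_n\Gamma_n^2<\infty$ is sufficient. The latter holds when $\Gamma_n=O(n^{-1/2}/\log n)$. We do not settle the cases in between.

The next corollary verifies (4d). Mixing coefficients refer to the stationary chain, and $\alpha_\ell$ is its strong mixing coefficient at lag $\ell$.

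**Corollary 2 (Verifying (4d)).**

*(i) We always have $\kappa_n^\circ\to0$. If $w/\omega$ is bounded, (4d) holds for some $\kappa_n^q$ with $\sqrt n\,\kappa_n^q\to\infty$.*

*In the fixed-length setting, (4d) also holds in each of these cases:*

*(ii) $w$ is bounded and $\sum_\ell\alpha_\ell<\infty$, with any $\kappa_n^q$;*

*(iii) $w$ is bounded, $\alpha_\ell=O(\ell^{-b})$ for some $b\in(0,1]$, and $\kappa_n^q=o(n^{-1/(2+2b)})$;*

*(iv) the $\rho$-mixing coefficients are summable, with any $\kappa_n^q$.*

The mixing condition in (ii) is the one Kallus and Uehara assume for *known* nuisances. Each mixing condition in their Theorems 11–13 implies it. Case (iv) covers the setting of the central limit theorem of Mehrabi and Wager, using only $w\in L^2(\mu)$. In these two cases, classical covariance inequalities could replace Theorem 3. They do not apply to the following example.

**Example 1 (A critically loaded queue).** Let $s\in\{0,1,\dots\}$ be a queue length that changes by at most one per step. There are finitely many actions, with behavior probabilities bounded below. Under $\pi_b$, the length is a symmetric simple random walk reflected at zero. This chain is null recurrent and has no stationary distribution.

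Take $C=\{s=0\}$ and $\gamma>0$, and let the target start from the empty queue. Then $d(\{s\ge\ell\})\le\gamma^\ell$, so Assumption 2 holds with $\omega\propto\gamma^{s/2}$. One block visits a given pair $(s,a)$ with probability at least $c/(s+1)$. Every set in $\mathcal B_n$ therefore lies in $\{s+1\ge c'n\}$, and $\Gamma_n$ decays exponentially. Conditions (4a)–(4c) alone give efficiency.

The result extends to any number of trajectories.

**Corollary 3 (Several trajectories).** *Suppose we observe $N\ge2$ independent trajectories of law $\mathbb P_C$ with $n/N$ blocks each, where $n\to\infty$. Use groups of $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ trajectories as folds, and weight $\hat\rho_0$ and $\hat\rho_1$ by group size. Under (4a)–(4d), $\sqrt n(\hat\rho-\rho)\to\mathcal N(0,\mathrm{EB})$ in distribution.*

## 4. Asymptotically Valid Confidence Intervals

With the same cross-fitted nuisances as in (6), let
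$$\hat\sigma^2=\frac14\sum_{i=0}^1\frac{S^{[i]}(\hat w^2\hat\delta^2)}{(S^{[i]}\hat w)^2}.$$

**Theorem 5 (Variance estimation).** *Under (4a) and (4b), $n\hat\sigma^2\to\mathrm{EB}$ in probability.*

Under (4a)–(4d) and $\mathrm{EB}>0$, the Wald interval with center $\hat\rho$ and standard error $\hat\sigma$ thus has exact asymptotic coverage. It requires no estimate of a mixing time or of $\Gamma_n$.

## 5. Conclusions

Efficient OPE from one trajectory does not require mixing or a stationary distribution. Beyond the usual nuisance conditions, it requires that errors of the $q$-function matter little on the sets the trajectory is likely to miss. In the regime of Corollary 1, normalized DRL is efficient exactly when any black-box estimator can be. Two problems remain open: closing the gap in Remark 1, and treating null recurrent chains observed for a fixed time instead of a fixed number of visits to $C$.

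## Appendix A. Technical Background

We use three standard facts about Harris recurrent chains. For the first two, see Meyn and Tweedie (2009, Chapters 10 and 17) and Aaronson (1997, Section 1.5). The third follows from the first, optional stopping and the martingale central limit theorem (Hall and Heyde 1980, Theorem 3.2).

**(F1)** The $\sigma$-finite invariant measure is unique up to scale. Under $\mathbb P_C$, the blocks form a stationary ergodic sequence and $X_{T_k}\sim\mu_C$. For nonnegative or integrable $F$, we have $\mathbb E_CS_kF=k\mu(F)$.

**(F2)** For such $F$, $n^{-1}S_nF\to\mu(F)$ almost surely.

**(F3)** If $\mathbb E[F\mid x]=0$ and $\mu(F^2)<\infty$, the block sums of $F$ are martingale differences and $\mathbb E_C(S_kF)^2=k\mu(F^2)$. Moreover, $n^{-1/2}S_nF\to\mathcal N(0,\mu(F^2))$ stably.

Both limits also hold under $\mathbb P$, because $\mathbb P\ll\mathbb P_C$.

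**Lemma 1.** *Let $0\le\hat q\le H$ and $D^2=\mu\{(\hat w\hat\delta-w\delta)^2\}$. For every $R>0$,*
$$D^2\le2H^2\|\omega\|_\infty(e^w)^2+32RH^3We^q+8H^2\mu(w^21\{w>R\}).$$
*In particular, $D\to0$ as $e^w,e^q\to0$.*

*Proof.* Since $\gamma\,dP_e\le d$ as measures, the operator $\gamma P_e$ has norm at most $\sqrt\gamma$ on $L^2(d)$. Also $\hat q-q=-\sum_t(\gamma P_e)^tg$ and $|g|\le H$. By Jensen's inequality,
$$d\{(\hat\delta-\delta)^2\}\le(1+\sqrt\gamma)^2d\{(\hat q-q)^2\}\le\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^2d(g^2)\le16H^3We^q .$$
Write $\hat w\hat\delta-w\delta=(\hat w-w)\hat\delta+w(\hat\delta-\delta)$, use $|\delta|,|\hat\delta|\le H$, and split the second term according to whether $w\le R$. ∎

**Lemma 2.** *Let $h\ge0$ be $\mu$-integrable, with $m_k(h)\le L/(k+1)$ for $k<n$. Then $\sum_{k<n}m_k(hf)^2\le4L\,\mu(hf^2)$ for every $f$.*

*Proof.* Let $f^*$ be the decreasing rearrangement of $|f|$ under the measure $h\mu$. Then $m_k(hf)\le\int_0^{L/(k+1)}f^*$. The sum is therefore at most
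$$\int_0^\infty\Big(\int_0^{L/y}f^*\Big)^2\mathrm dy=L\int_0^\infty\Big(\frac1z\int_0^zf^*\Big)^2\mathrm dz\le4L\int_0^\infty(f^*)^2,$$
by Hardy's inequality. ∎

## Appendix B. Proofs

### Proof of Theorem 1

For $\theta=c/\sqrt n$, the log-likelihood ratio of the data is
$$\theta S_nh-\tfrac12\theta^2\{1+O(\theta)\}S_n(h_1^2+h_2^2).$$
By (F2) and (F3), the submodel is locally asymptotically normal with information $\mu(h^2)$. In particular, it is contiguous to $\mathbb P$, so $T_n$ is finite with probability tending to one under the perturbed law.

In the submodel, $q$ has Bellman residual $\theta\,\mathbb E[\delta h\mid x]$. Identity (2) gives $\rho_\theta-\rho=\theta\,d_\theta(\mathbb E[\delta h\mid x])$. As $d_\theta\to d$ in total variation, $\rho_\theta$ has derivative $\mu(\phi h)$ at zero.

By the convolution theorem (van der Vaart and Wellner 1996, Theorem 3.11.2), the limit law of a regular estimator has $\mathcal N(0,\mu(\phi h)^2/\mu(h^2))$ as a convolution factor. Take $h=\phi1\{w\le R\}$ and let $R\to\infty$ to get the first claim. The second follows from (F3), applied to linear combinations of $\phi$ and $h$, and Le Cam's third lemma. ∎

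### Proof of Theorem 2

**Part (i).** Choose $B\in\mathcal B_n$ and a function $0\le\vartheta\le1_B$ with $\|\vartheta\|\le\kappa_n^q$ and $d(\vartheta)\ge\Gamma_n/2$. Define $M^+$ by replacing the reward at $x$ by 1 with probability $\vartheta(x)$. Define $M^-$ in the same way with 0 in place of 1.

The residuals of $q$ in these MDPs are $\vartheta(1-\bar r)$ and $-\vartheta\bar r$, and $w$ is unchanged. Hence $M^\pm\in\mathcal M_n$, and $\rho^+-\rho^-=d(\vartheta)$.

Let $E$ be the event that $X_t\notin B$ for all $t<T_n$. The two data laws coincide on $E$, and $E$ has probability at least $1/4$. At each point of $E$, the estimator is at distance at least $d(\vartheta)/2$ from $\rho^+$ or from $\rho^-$. This proves (i).

**Part (ii).** In $M^-$, the function $q^+$ has residual $-\vartheta$. So $F=\phi^+-\phi^-+w\vartheta$ has mean zero given $x$, and $\mu(F^2)\to0$ by Lemma 1. By (F3), $S_nF=o_p(\sqrt n)$. On $E$ we have $S_n(w\vartheta)=0$, and therefore
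$$d(\vartheta)=(\tilde\rho-\rho^--n^{-1}S_n\phi^-)-(\tilde\rho-\rho^+-n^{-1}S_n\phi^+)-n^{-1}S_nF .$$
Fix $\epsilon>0$, and let $\tilde\rho$ be efficient on $\mathcal M_n$. Since the two laws agree on $E$, all three terms are at most $\epsilon n^{-1/2}$ in absolute value on a subset of $E$ of probability at least $1/4-o(1)$. Hence $\Gamma_n\le6\epsilon n^{-1/2}$ for large $n$.

**Part (iii): the alternatives.** Let $w_0\le w$ be the density of $(1-\gamma)d_0$ with respect to $\mu$. If transitions draw $u$ from $\chi$, then
$$\mu'=\chi\mu,\qquad w'=w+w_0(1/\chi-1)\le2w .\tag{7}$$
Put $\alpha=\kappa_n^w/(2W)$ and $\beta=\kappa_n^q$. Both are at most $1/2$ for large $n$.

Divide $[0,1]$ into $J$ equal cells. Given signs $\xi\in\{-1,1\}^J$, let $\zeta(u)$ equal $\xi_l$ on the left half of cell $l$ and $-\xi_l$ on its right half. Define $M_\xi$ by taking $\chi=1+\alpha\zeta$ and multiplying the reward law by $1+\beta\zeta(r-\bar r)/\chi$.

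By (7), $e^w\le2\alpha W=\kappa_n^w$. With $\varsigma^2=\operatorname{var}[r\mid x]$, the residual of $q$ is $\beta\zeta\varsigma^2/\chi$, which is bounded by $\beta$. Thus $M_\xi\in\mathcal M_n$. Since $\int\zeta=0$ and $\int\zeta/\chi=-\alpha/(1-\alpha^2)$, identity (2) gives
$$b_n:=\sqrt n(\rho-\rho_\xi)=\sqrt n\,(1-\gamma)\,d_0(\varsigma^2)\,\frac{\alpha\beta}{1-\alpha^2}.$$
This number depends on neither $\xi$ nor $J$.

**Part (iii): indistinguishability.** The likelihood ratio of $M_\xi$ to $M$ is
$$\{1+\alpha\zeta(u_{T_n})\}\prod_{t<T_n}\big[1+\zeta(u_t)\{\alpha+\beta(r_t-\bar r(X_t))\}\big].$$
Its average over uniformly random $\xi$ equals one whenever $u_0,\dots,u_{T_n}$ lie in distinct cells. Since $T_n$ is finite, we can choose $J=J_n$ so that this event has probability at least $1-1/n$ under $M$. The mixture of the data laws is then within $1/n$ of the law under $M$ in total variation.

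Let $\tilde\rho$ be efficient on $\mathcal M_n$, and put $Y=\sqrt n(\tilde\rho-\rho)$. Then $Y=L_n+o_p(1)$ under $M$, and $Y+b_n=L_n'+o_p(1)$ under the mixture. By (F3) and (7), the linear terms $L_n$ and $L'_n$ have mean zero and bounded variance. Couple the two experiments so that $Y$ agrees with probability tending to one. Then $L_n'-L_n-b_n\to0$ in probability. Hence $b_n$ is bounded, and uniform integrability gives $b_n\to0$. ∎

### Proof of Theorem 3

**Reduction to the Poisson equation.** Both sides are continuous in $f\in L^1(\mu)$, by (F1) and $|m_k(f)-m_k(\tilde f)|\le\mu(|f-\tilde f|)$.

Suppose a bounded $\psi$ satisfies $\mu\{\psi(I-P)U\}=0$ for all bounded integrable $U$. Then $(\psi+\|\psi\|_\infty)\mu$ is invariant, so $\psi$ is constant by (F1). By the Hahn–Banach theorem, the functions $(I-P)U$ are dense among integrable functions with integral zero.

We may thus assume $f=(I-P)U$. Subtract a constant from $U$ so that $\mu_C(U>0)\le1/2$ and $\mu_C(U<0)\le1/2$. Every locally Lipschitz function $G$ of $U$ is a constant plus a bounded integrable function, so
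$$\mu\{(I-P)G\}=0.\tag{8}$$

**Truncation.** For $\lambda\ge0$, define
$$a_\pm(\lambda)=\mu(|f|1\{\pm U>\lambda\}),\qquad a=a_++a_-,\qquad G_\lambda^\pm=(\pm U-\lambda)_+ .$$
We have $PG^\pm_\lambda\ge\max\{0,\pm PU-\lambda\}$, and hence $(I-P)G_\lambda^\pm\le|f|1\{\pm U>\lambda\}$. By (8),
$$\mu\big[\{(I-P)G_\lambda^\pm\}_+\big]=\mu\big[\{(I-P)G_\lambda^\pm\}_-\big]\le a_\pm(\lambda).\tag{9}$$
Consequently, $V_\lambda^\pm=G_\lambda^\pm-G_{2\lambda}^\pm$ takes values in $[0,\lambda]$ and satisfies
$$\mu\big[\{(I-P)V_\lambda^\pm\}_+\big]\le2a_\pm(\lambda).\tag{10}$$

**Level sets are missed.** Fix $\lambda>0$. Let $V=V_\lambda^+$, and let $\tau$ be the hitting time of $\{U>2\lambda\}$. The martingale $V(X_t)+\sum_{i<t}(I-P)V(X_i)$, stopped at $T_k$, is dominated by an integrable variable by (F1). Optional stopping at $\tau\wedge T_k$ and at $T_k$, together with (10), gives
$$\lambda\,\mathbb P_C(\tau<T_k)\le\mathbb E_CV(X_{\tau\wedge T_k})\le\mu_C(V)+2ka(\lambda)\le\lambda/2+2ka(\lambda).$$
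So $\{U>2\lambda\}\in\mathcal B_k$ if $8ka(\lambda)\le\lambda$. The same holds for $\{U<-2\lambda\}$. Writing $m_k=m_k(f)$, we obtain
$$a(2\lambda)\le2m_k\quad\text{whenever}\quad8ka(\lambda)\le\lambda .\tag{11}$$

**Summing over levels.** Let $\lambda_0=\inf\{\lambda>0:na(\lambda)\le\lambda\}$. Since $a$ is nonincreasing and right-continuous, $na(\lambda_0)\le\lambda_0$, and $a\ge\lambda_0/n$ on $[0,\lambda_0)$. If $\lambda_0=0$, then $f=0$ by (9), so assume $\lambda_0>0$.

Put $\lambda_l=2^{-l}\lambda_0$, $a_l=a(\lambda_l)$ and $A=\sum_{l\ge1}\lambda_la_l<\infty$. Then
$$\lambda_0a_0\le\lambda_0^2/n\le\int_0^{\lambda_0}a\le A.\tag{12}$$
For $l\ge1$, the numbers $y_l=\lambda_l/(8a_l)$ satisfy $y_l<n$ and $y_{l+1}\le y_l/2$. By (11), $a_l\le2m_{\lfloor y_{l+1}\rfloor}$, so
$$(\lambda_la_l)^2=32\,\lambda_{l+1}a_{l+1}\,y_{l+1}a_l^2\le128\,\lambda_{l+1}a_{l+1}\,y_{l+1}m_{\lfloor y_{l+1}\rfloor}^2 .$$
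Take square roots, sum over $l$ and apply the Cauchy–Schwarz inequality. Because the intervals $(y_l/2,y_l]$ are disjoint, this yields
$$A\le128\sum_{l\ge2}y_lm_{\lfloor y_l\rfloor}^2\le256\sum_{l\ge2}\int_{y_l/2}^{y_l}m_{\lfloor y\rfloor}^2\,\mathrm dy\le256\sum_{k<n}m_k^2 .\tag{13}$$

**Martingale decomposition.** Let $\bar U=U-G_{\lambda_0}^++G_{\lambda_0}^-$, which is $U$ clipped to $[-\lambda_0,\lambda_0]$. By (9), $f=(I-P)\bar U+f_0$ with $\mu(|f_0|)\le2a_0$. On a trajectory with $k=n/N$ blocks,
$$S_kf=S_kf_0+S_kF+\partial\bar U,$$
where $F(Z_t)=\bar U(X_{t+1})-P\bar U(X_t)$ and $\partial G=G(X_0)-G(X_{T_k})$. We bound the $L^1$ norm of each term after summing over the $N\ge1$ trajectories.

The first term contributes at most $2na_0\le2\lambda_0\le2\sqrt{nA}$.

For the second term, (8) and (12) give
$$\mu(F^2)=\mu\{\bar U^2-(P\bar U)^2\}\le2\mu\{\bar U(f-f_0)\}\le2\int_0^{\lambda_0}a+4\lambda_0a_0\le6A .$$
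By (F3), it contributes at most $\sqrt{6nA}$.

For the third term, let $V=V_{\lambda_l}^\pm$. Stationarity, optional stopping and (10) give
$$\mathbb E_C(\partial V)^2=2\,\mathbb E_C[V(X_0)\,\partial V]=2\,\mathbb E_C[V(X_0)\,S_k(I-P)V]\le4k\lambda_la_\pm(\lambda_l).$$
Every subinterval of $[0,\lambda_0]$ shares at least a quarter of its length with a single interval $[\lambda_l,2\lambda_l]$, $l\ge1$. Applying this to the positive and negative parts of $\bar U$ gives $(\partial\bar U)^2\le32\sum_{l\ge1,\pm}(\partial V_{\lambda_l}^\pm)^2$. Hence $\mathbb E_C(\partial\bar U)^2\le128kA$. The $N$ boundary terms are independent and centered, so they contribute at most $\sqrt{128nA}$.

Since $2+\sqrt6+\sqrt{128}<16$, inequality (13) completes the proof. ∎

### Proof of Theorem 4

Define
$$\Lambda_n=\sup\Big\{\sum_{k<n}m_k(wg)^2:\ |g|\le1,\ \|g\|\le\kappa_n^q\Big\}.$$

**Condition (4d) implies $\Lambda_n\to0$.** Under the first alternative, use $\Lambda_n\le\sum_{k<n}\Gamma_k(\kappa_n^q)^2$. Each term is at most $(W\kappa_n^q)^2$, which tends to zero. For $1\le k<n$, it is also at most $\Gamma_k^2$. Dominated convergence applies.

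Under the second alternative, apply Lemma 2 with $h=w^2/\omega$ and $f=1\{w>0\}\,\omega g/w$. This gives
$$\Lambda_n\le4\max_{k<n}(k+1)(\kappa_n^q\kappa_k^\circ)^2 .$$
For fixed $k_0$, the terms with $k\le k_0$ tend to zero. The others are at most $\sup_{k>k_0}(k+1)(\kappa_k^q\kappa_k^\circ)^2$, which vanishes as $k_0\to\infty$ by (5).

**Fixed nuisances.** Consider $j$ blocks under $\mathbb P_C$ and a deterministic pair $(\hat w,\hat q)$. Put $\tilde g=g-d(g)$, so that $|\tilde g|\le2H$, $\|\tilde g\|\le2We^q$ and $\mu(w\tilde g)=0$. By (2), the estimate on this fold has error
$$\frac{S_j\phi+R_1+R_2+R_3}{S_jw+R_4},\tag{14}$$
where
$$R_1=S_j(\hat w\hat\delta-w\delta-\hat wg),\quad R_2=S_j\{(\hat w-w)\tilde g\},\quad R_3=S_j(w\tilde g),\quad R_4=S_j(\hat w-w).$$
The summand of $R_1$ is $\hat w\hat\delta-w\delta$ minus its mean given $x$. So (F3), (F1) and the Cauchy–Schwarz inequality give
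$$\mathbb E_C|R_1|\le\sqrt j\,D,\qquad\mathbb E_C|R_2|\le2Wje^we^q,\qquad\mathbb E_C|R_4|\le je^w .\tag{15}$$
Dividing $\tilde g$ by $2HW\max\{1,e^q/\kappa_n^q\}$ makes it admissible in the definition of $\Lambda_n$. Theorem 3 then gives
$$\mathbb E_C|R_3|\le512\,HW\max\{1,e^q/\kappa_n^q\}\sqrt{j\Lambda_n}.\tag{16}$$

**Decoupling the folds.** Let $\mathbb Q_n$ be the law of two independent trajectories of $j$ blocks, each with law $\mathbb P_C$. By Assumption 1, the kernel from one visit to $C$ to the next has a density $p_C$ with respect to $\mu_C$. Let $\varrho$ be the density of $X_0$. By the strong Markov property, the joint law of the two folds has $\mathbb Q_n$-density
$$Y_n=\varrho(X_0)\,p_C(X_{T_j},X_{T_{j+1}}).$$
Under $\mathbb P_C$, each factor has a law that does not depend on $n$. Thus $Y_n$ is tight under $\mathbb P_C$, and hence under $\mathbb P$. For any event $E$ determined by the two folds and any $y>0$,
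$$\mathbb P(E)\le y\,\mathbb Q_n(E)+\mathbb P(Y_n>y).$$
So $O_p$ and $o_p$ statements pass from $\mathbb Q_n$ to $\mathbb P$.

**Combining the bounds.** Under $\mathbb Q_n$, (15) and (16) hold conditionally on the training fold. The ratio of each $|R_l|$ to its bound is therefore $O_p(1)$ under $\mathbb Q_n$, and hence under $\mathbb P$. Likewise, (F2) and (F3) give $j^{-1}S^{[i]}w=1+o_p(1)$ and $S^{[i]}\phi=O_p(\sqrt n)$.

Conditions (4a)–(4c), Lemma 1 and $\Lambda_n\to0$ now show that $R_1$, $R_2$ and $R_3$ are $o_p(\sqrt n)$, and that $R_4=o_p(n)$. By (14),
$$\hat\rho_i-\rho=j^{-1}S^{[i]}\phi+o_p(n^{-1/2}).$$
At most two blocks are unused, and they contribute $O_p(1)$ to $S_n\phi$. Averaging over the folds gives (3).

**Uniformity on $\mathcal M_n$.** Here the nuisances are deterministic, so no decoupling is needed. The change of variable $u\mapsto\int_0^u\chi$ turns the behavior chain of $M'$ into that of $M$. It preserves $w$, $\omega$ and $C$. Without an exogenous feature, the two chains are already equal.

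By (7), it follows that
$$W'\le2W,\qquad\Lambda_n'\le4\Lambda_n,\qquad\mu'(w'^21\{w'>R\})\le4\mu(w^21\{2w>R\}).$$
Thus the bounds on $R_1$, $R_2$ and $R_3$ are $o(\sqrt n)$ uniformly over $\mathcal M_n$. The denominator in (6) is $S^{[i]}w$, whose law is the same for all $M'$. Finally, $\mu'(\phi'^2)\le4H^2\mu(w^2)$. Hence (3) holds uniformly. ∎

### Proof of Corollary 2

**Part (i).** Suppose $B_k\in\mathcal B_k$ and $\|w1_{B_k}\|_*\ge\epsilon>0$ for all $k$. As $L^1(\mu)$ is separable, a subsequence of $1_{B_k}$ converges weak-$*$ to some $\psi\ge0$. Since $w^2/\omega$ is integrable, $\mu(\psi)>0$. By Assumption 1, $P1_{B_k}\to P\psi$ pointwise along this subsequence.

Let $\tau_k$ be the hitting time of $B_k$. Then
$$\mathbb E_C\sum_{t<\tau_k}P1_{B_k}(X_t)=\mathbb P_C(1\le\tau_k<\infty)\le1 .$$
For $k\ge J$, Markov's inequality gives
$$\tfrac14\le\mathbb P_C(\tau_k\ge T_k)\le\mathbb P_C(S_JP1_{B_k}\le8)+\tfrac18 .$$
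Letting $k\to\infty$ yields $\mathbb P_C(S_JP\psi\le8)\ge1/8$ for every $J$. This contradicts (F2), because $\mu(P\psi)=\mu(\psi)>0$. Hence $\kappa_n^\circ\to0$.

Now take
$$\kappa_n^q=n^{-1/4}\min_{1\le k\le n}k^{-1/4}(\kappa_k^\circ+1/k)^{-1/2}.$$
This sequence is decreasing and $O(n^{-1/4})$. It satisfies $\sqrt n\,\kappa_n^q\to\infty$ and $\sqrt n\,\kappa_n^q\kappa_n^\circ\to0$, so (4d) holds by (5).

**Parts (ii) and (iii).** Let $B\in\mathcal B_k$ with $k\ge1$ and $p=\mu(B)>0$. Inspect the chain at times $0,\ell,2\ell,\dots$, and let $p_i$ be the probability that the first $i$ inspections miss $B$. Then $p_{i+1}\le(1-p)p_i+\alpha_\ell$, so $1/4\le e^{-pk/\ell}+\alpha_\ell/p$. Therefore
$$m_k(1)\le\max\{8\alpha_\ell,\ 3\ell/k\}\qquad\text{for all }\ell\ge1.\tag{17}$$
Put $\ell(z)=\min\{\ell\ge1:\alpha_\ell\le z/8\}$. By (17), at most $3\ell(z)/z$ indices $k\ge1$ have $m_k(1)>z$. Hence
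$$\sum_{k\ge1}m_k(1)^2\le6\int_0^1\ell(z)\,\mathrm dz\le6+48\sum_\ell\alpha_\ell .$$
Since $\Gamma_k\le\|w\|_\infty m_k(1)$, this proves (ii). For (iii), take $\ell=\lceil k^{1/(1+b)}\rceil$ in (17). Then $\kappa_n^\circ=O(n^{-b/(2+2b)})$, and (5) applies.

**Part (iv).** The number of visits to $B$ in $k$ steps has mean $k\mu(B)$ and variance at most $ck\mu(B)$, where $c$ depends only on the mixing coefficients. Chebyshev's inequality gives $m_k(1)\le4c/k$. Lemma 2 with $h=1$ and $f=w$ then gives $\sum_km_k(w)^2<\infty$. Finally, $\Gamma_k\le m_k(w)$. ∎

### Proof of Corollary 3

The folds are independent, and each contains at least $n/3$ blocks. Bounds (15) and (16) hold with $j$ equal to the number of blocks in the fold, the latter by the second statement of Theorem 3.

Averages of an integrable function of a block still converge in probability to its mean. Along subsequences with $n/N\to\infty$, this follows from the $L^1$ ergodic theorem. Along subsequences with $n/N$ constant, it is the law of large numbers.

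List the block sums of $\phi$ one trajectory after another. They are identically distributed square-integrable martingale differences, and the average of their squares converges to $\mathrm{EB}$. The martingale central limit theorem and (14) complete the proof. ∎

### Proof of Theorem 5

By (F1), the decoupling step in the proof of Theorem 4, and Lemma 1,
$$j^{-1}S^{[i]}\{(\hat w\hat\delta-\phi)^2\}=O_p(D^2)=o_p(1).$$
By (F2), decoupling and (15), we also have $j^{-1}S^{[i]}\phi^2\to\mathrm{EB}$ and $j^{-1}S^{[i]}\hat w\to1$ in probability. Since $n/j\to2$, the claim follows. ∎
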